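# A Sharp Stability Threshold for Adaptive Stochastic Levenberg-Marquardt on Zero-Residual Problems

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine when the adaptive Stochastic Levenberg-Marquardt (SLM) method of Hong et al. is guaranteed to converge near a zero-residual solution with a full-rank Jacobian. The residuals are twice continuously differentiable, the gain ratio is evaluated on the current batch, and stopping tests are removed. Let $e^{-\gamma k}$ be the almost sure rate of randomized block Kaczmarz on the linearized problem. If $\gamma>\frac12\log3$, SLM converges with probability tending to one as the starting point approaches the solution. If $\gamma<\frac12\log3$, we construct residuals, sampled in pairs, on which SLM almost surely diverges at the rate $e^{+\gamma k}$ from almost every starting point. Their sampled objectives are exactly the convex quadratics of the linearized problem. The equality case is left open. Above the threshold we find the exact worst-case exponent of the failure probability, provided the linearized problem is irreducible and no batch has full column rank. For Gaussian linearizations in $d$ variables with many uniformly sampled rank-one groups, the guarantee holds exactly when a batch has more than $2(d-1)/3$ groups. A family of quadratic examples shows that the constant $\frac12\log3$ is also sharp when residuals are sampled individually.**

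***Index Terms*—Nonlinear least squares, Stochastic Levenberg-Marquardt, Lower bounds, Batch size, Randomized Kaczmarz, Lyapunov exponents.**

## I. Introduction

Subsampling makes the Levenberg-Marquardt (LM) method affordable on very large least-squares problems. Hong et al. [1] give two stochastic versions. The first fixes the regularization $\mu$ at a value of order $\sqrt K$ for a run of $K$ steps, and their convergence analysis concerns this version. The second, used in their astronomy application, adapts $\mu$ by the gain-ratio rule of [2], [3] and has no convergence theorem. The authors report failures of SLM with very small batches and leave the relation between batch size and stability open.

In this paper, we ask how far a guarantee can be extended to the adaptive version. We work at a zero-residual solution with a full-rank Jacobian. This is the most favorable case for LM, and the sampling noise vanishes at the solution.

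Even here the method can fail. Near the solution, SLM follows the randomized block Kaczmarz method, so its error decays like $e^{-\gamma k}$. The gain ratio rates these steps highly and divides $\mu$ by 3 each time. However, a rank-deficient batch can produce a bad step once $\mu$ is smaller than the squared error. Stability therefore depends on which of $e^{-2\gamma k}$ and $3^{-k}$ decays faster.

Our contributions are the following.

- We prove local convergence, with probability tending to one, whenever $\gamma>\frac12\log3$ (Theorem 1).
- For every linearization and sampling law with $\gamma<\frac12\log3$, we construct paired residuals on which SLM diverges exponentially, almost surely and from almost every start (Theorem 2). Full-batch LM and stochastic gradient descent (SGD) converge globally on the same problem.
- We show that the failure exponent in Theorem 1 is optimal for irreducible linearizations with no batch of full column rank (Theorem 3).
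- We show that the threshold cannot be lowered for quadratic residuals sampled individually and uniformly (Theorem 4).
- We compute the critical batch size for large Gaussian linearizations, and give an analytic example that diverges although each batch omits only one pair of residuals (Corollaries 1 and 2).

The negative results are worst-case statements about the nonlinear part of the residuals. Each uses a batch whose Jacobian rows are linearly dependent at the solution.

Section II describes the problem and earlier work. Section III contains the convergence analysis and Section IV the matching constructions. Section V applies them to the batch size, and Section VI concludes. The longer proofs are in the Appendix.

## II. Problem Statement and Related Work

*Problem Statement*

We study

$$\min_{x\in\mathbb R^d} f(x):=\frac12\sum_{i=1}^n\|F_i(x)\|^2,$$

where each $F_i:\mathbb R^d\to\mathbb R^{m_i}$ is of class $C^2$. The components of $F_i$ form a *group* and are sampled together. The implementation in [1] uses groups of 1024 residuals, and $m_i=1$ gives individual sampling. Norms are Euclidean or spectral.

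The batches $S_0,S_1,\dots$ are independent, identically distributed subsets of $\{1,\dots,n\}$, and each index has a positive probability of being drawn. The word *batch* always refers to a subset of positive probability. We write $F_S$ for the stacked residuals in $S$, $J_S$ for their Jacobian, and $f_S=\frac12\|F_S\|^2$.

### A. State of the Art on Levenberg-Marquardt Methods

Bergou et al. [4] prove global convergence of LM with random models, assuming that models and function estimates are accurate with sufficiently high probability. Ren and Goldfarb [5] subsample the Gauss-Newton matrix and prove convergence of a gain-ratio method that uses full gradients. Goldshlager, Hu and Lin [6] allow a single batch of any size, with squared volume sampling, fixed regularization and diminishing step sizes. None of these results covers the adaptive method of [1] with small batches. For a different adaptive method, Zhang et al. [7] show that feedback computed on the current batch can prevent convergence even when all samples share a minimizer.

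The comparison of $\mu$ with the squared error is classical. It underlies the local analysis of Yamashita and Fukushima [8] and the theory of iteratively regularized Gauss-Newton methods [9]. Our Lemma 1 is an estimate of this kind.

### B. Randomized Projection Methods

On linear residuals, SLM with $\mu=0$ is randomized block Kaczmarz [10], and fixed $\mu>0$ is analyzed in [11]. Chen and Powell [12] study moments and almost sure rates of products of random projections. Nonlinear versions converge under extra hypotheses, such as star-convexity [13] or a tangential cone condition on each residual [14]. We assume neither. The failure example for block Kaczmarz in [11] needs an inconsistent system, whereas all our systems have an exact solution.

We borrow three ideas from the theory of random matrix products: stationary measures on directions [15], stability of exponents under exponentially small perturbations [16], and power laws determined by a moment equation [17]. We prove the versions needed here. We know of no earlier sharp stability threshold for subsampled LM with a gain-ratio rule.

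## III. Stochastic Levenberg-Marquardt with Adaptive Regularization

Algorithm 1 restates Algorithm 2 of [1], with $k$ counting accepted steps.

---

**Algorithm 1** SLM with adaptive $\mu$

**Initialization:** choose $x_0$ and $\mu_0>0$. For $k=0,1,\dots$:

1. Draw $S=S_k$. Set $J=J_S(x_k)$, $g=J^\top F_S(x_k)$, $\mu=\mu_k$ and $\nu=2$.
2. Compute
$$h=-(J^\top J+\mu I)^{-1}g,\qquad \rho=\frac{f_S(x_k)-f_S(x_k+h)}{\frac12h^\top(\mu h-g)},$$
with $\rho=1$ if $g=0$.
3. If $\rho\le0$, replace $(\mu,\nu)$ by $(\nu\mu,2\nu)$ and return to step 2 with the same batch.
4. Set $x_{k+1}=x_k+h$ and $\mu_{k+1}=\mu\max\{1/3,\,1-(2\rho-1)^3\}$.

---

**Remark 1.** Function values are sampled, as described in the abstract and Section IV of [1]. We give the value, gradient and Gauss-Newton matrix a common sampling weight, which can be absorbed into $\mu$. Read literally, the notation of [1] applies that weight twice to the matrix; we do not treat the resulting shortened step. We regard $\mu_0$ as an input, and we remove the stopping tests and the iteration cap.

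The first assumption below holds throughout. The second is used only where stated.

**Assumption 1.** *(Regular zero) $F(0)=0$, and $A=\nabla F(0)$ has rank $d$.*

Let $A_S=J_S(0)$ and let $P_S$ be the orthogonal projector onto $\ker A_S$. Let $\sigma$ be the smallest nonzero singular value among the $A_S$. The matrices $R_S(\mu)=\mu(A_S^\top A_S+\mu I)^{-1}$ are invertible, have norm at most one, and satisfy

$$0\preceq R_S(\mu)-P_S\preceq \mu\sigma^{-2}I. \tag{1}$$

**Assumption 2.** *(Irreducibility) The only subspaces invariant under every $P_S$ are $\{0\}$ and $\mathbb R^d$.*

The error operator of block Kaczmarz is $\Pi_k=P_{S_{k-1}}\cdots P_{S_0}$. For $s>0$, define

$$-\gamma=\lim_{k\to\infty}\frac1k\mathbb E\log\|\Pi_k\|,\qquad \Lambda(s)=\lim_{k\to\infty}\frac1k\log\mathbb E\|\Pi_k\|^s .$$

By subadditivity, both limits are infima over $k$, possibly equal to $-\infty$. The Furstenberg-Kesten theorem [18] gives $k^{-1}\log\|\Pi_k\|\to-\gamma$ almost surely. Assumption 1 gives $\|\mathbb EP_S\|<1$. Since $\mathbb E\|\Pi_k\|^2\le d\|\mathbb EP_S\|^k$, we have $\gamma>0$.

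Exchanging the infima over $s$ and $k$ shows that $\Lambda(s)/s$ decreases to $-\gamma$ as $s\downarrow0$. Put

$$\gamma_c=\tfrac12\log3,\qquad s^\star=\sup\{s>0:\Lambda(s)+s\gamma_c<0\}.$$

Then $s^\star>0$ when $\gamma>\gamma_c$. Both $\gamma$ and $s^\star$ depend only on the law of the sampled Hessian $\nabla^2f_S(0)=A_S^\top A_S$.

Let $\beta$ be a Lipschitz constant of $\nabla F$ on the unit ball. Constants $C$ may depend on the problem, the sampling law, $\mu_0$ and fixed auxiliary parameters. They never depend on $k$, $x_0$ or the batches drawn.

**Lemma 1.** *Let $h$ be the trial step at a point $\|x\|\le1$, with batch $S$ and regularization $\mu$.*

*(a) $\|h\|\le\|F_S(x)\|/(2\sqrt\mu)$ and $\|x+h-R_S(\mu)x\|\le2\beta\|x\|^2/\sqrt\mu$.*

*(b) If $\|x+h\|\le1$ and $\mu\ge10\beta\|F_S(x)\|$, then $\rho\ge0.94$. The step is then accepted and $\mu$ is divided by 3.*

*Proof.* The first bound follows from $\|(J^\top J+\mu I)^{-1}J^\top\|\le1/(2\sqrt\mu)$. Since $\|F_S(x)-Jx\|\le\beta\|x\|^2/2$, the point $x+h$ lies within $\beta\|x\|^2/(4\sqrt\mu)$ of $\mu(J^\top J+\mu I)^{-1}x$. The matrix in the last expression differs from $R_S(\mu)$ by

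$$\mu(J^\top J+\mu I)^{-1}\big[(A_S-J)^\top A_S+J^\top(A_S-J)\big](A_S^\top A_S+\mu I)^{-1},$$

which has norm at most $\beta\|x\|/\sqrt\mu$. This proves (a).

The denominator of $\rho$ equals

$$\tfrac12\|F_S\|^2-\tfrac12\|F_S+Jh\|^2=\tfrac12\|Jh\|^2+\mu\|h\|^2. \tag{2}$$

Also $\|F_S(x+h)-F_S-Jh\|\le\beta\|h\|^2/2$. With $u=\beta\|F_S\|/\mu\le0.1$, we obtain $1-\rho\le u/2+u^2/32<0.06$. Finally, $0.88^3>2/3$. □

We measure the error on the scale of the smallest possible $\sqrt{\mu_k}$ by setting

$$z_k=3^{k/2}\|x_k\|.$$

While $z_k$ is small, SLM follows block Kaczmarz even if some trial steps are rejected.

**Lemma 2.** *Fix an integer $T\ge1$ and $\eta>0$. For all sufficiently small $\delta>0$ and sufficiently large $k_0$, the following holds. If $z_0,\dots,z_k\le\delta$ and $1\le j\le T$, then*

*(a) $z_{k+j}\le4^jz_k$;*

*(b) $\|x_{k+j}-P_{S_{k+j-1}}\cdots P_{S_k}x_k\|\le\eta\|x_k\|$, provided $k\ge k_0$.*

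*Proof.* See Appendix A. □

**Theorem 1.** *Let Assumption 1 hold and let $\gamma>\gamma_c$. For every $\mu_0>0$ and $0<s<s^\star$ there is a constant $C$ such that*

$$\mathbb P\big(\|x_k\|\le3^{-k/2}\text{ for all }k\big)\ge1-C\|x_0\|^s .$$

*Proof.* Choose $T$, and then $\eta>0$, so that $Y=3^{T/2}(\|\Pi_T\|+\eta)$ satisfies $\mathbb EY^s\le1$. Take $\delta\le1$ and $k_0$ from Lemma 2. The consecutive blocks of $T$ batches starting at time $k_0$ define independent copies $Y_1,Y_2,\dots$ of $Y$.

Suppose that $z_k>\delta$ for some $k$, and take the first such $k$. Apply Lemma 2(b) to the complete blocks before it and Lemma 2(a) to the remaining steps. This gives

$$\delta<z_k\le4^{k_0+T}\|x_0\|\sup_{m\ge0}\prod_{j=1}^mY_j .$$

The products $\prod_{j\le m}Y_j^s$ form a nonnegative supermartingale starting at 1. By the maximal inequality, this event has probability at most $(4^{k_0+T}\|x_0\|/\delta)^s$. □

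## IV. Lower Bound Constructions

### A. Rotating Residuals

Fix a matrix $A$ of rank $d$ with row blocks $A_i$, and fix any sampling law. Given a phase $\phi:\mathbb R^d\to\mathbb R$ with $\phi(0)=0$, define the groups

$$F_i(x)=\begin{pmatrix}\cos\phi(x)\,A_ix\\ \sin\phi(x)\,A_ix\end{pmatrix}. \tag{3}$$

Each linear residual is multiplied by a complex number of modulus one, and the real and imaginary parts are sampled together.

**Lemma 3.** *Let $\phi$ be of class $C^1$. For the residuals (3), $f_S(x)=\frac12\|A_Sx\|^2$. Every trial step has $\rho\ge1$, so $\mu_k=3^{-k}\mu_0$. The step at $x$ minimizes*

$$\|A_S(x+h)\|^2+\|A_Sx\|^2\langle\nabla\phi(x),h\rangle^2+\mu\|h\|^2. \tag{4}$$

*Proof.* Differentiation gives $g=A_S^\top A_Sx$ and $J^\top J=A_S^\top A_S+\|A_Sx\|^2\nabla\phi\nabla\phi^\top$, which yields (4). The actual decrease is $-g^\top h-\frac12\|A_Sh\|^2$. It is at least the predicted decrease $-g^\top h-\frac12\|Jh\|^2$. □

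In particular, (3) has the same sampled objectives, and the same $P_S$, $\gamma$ and $s^\star$, as the linear problem.

### B. Divergence Below the Threshold

We first record what Algorithm 1 does on the linear problem.

**Lemma 4.** *Let $\gamma<\gamma_c$, $\mu_0>0$ and $y_{k+1}=R_{S_k}(3^{-k}\mu_0)y_k$. For Lebesgue-almost every $y_0$, we have $k^{-1}\log\|y_k\|\to-\gamma$ almost surely. Under Assumption 2 this holds for every $y_0\ne0$.*

*Proof.* See Appendix B. □

A radial phase reverses the sign of this exponent.

**Theorem 2.** *Let $\gamma<\gamma_c$, and choose $\epsilon\in(0,1]$ with $(1+\epsilon)\gamma<\gamma_c$. Use the residuals (3) with*

$$\phi(x)=\int_0^{\|x\|}\frac{r^\epsilon}{(1+r^2)^{(1+\epsilon)/2}}\,dr .$$

*They are $C^2$ with bounded first and second derivatives, and they are real analytic if $\epsilon=1$. For every $\mu_0>0$ and Lebesgue-almost every $x_0$, Algorithm 1 satisfies*

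$$\lim_{k\to\infty}\frac1k\log\|x_k\|=+\gamma\qquad\text{almost surely}.$$

*Under Assumption 2 this holds for every $x_0\ne0$.*

*Proof.* For $j=0,1,2$, the derivatives of order $j$ of $F_i(x)-(A_ix,0)$ are $O(\|x\|^{2+\epsilon-j})$ near zero. Hence $F$ is $C^2$. At infinity, $\nabla^j\phi=O(\|x\|^{-j})$ for $j=1,2$, which bounds both derivatives of $F$. If $\epsilon=1$, then $\phi=\frac12\log(1+\|x\|^2)$.

Consider a step from $x\ne0$. Write $u=x/\|x\|$, $R=R_S(\mu)$, and

$$c=u^\top Ru\in(0,1],\qquad \psi=\Big(\frac{\|x\|^2}{1+\|x\|^2}\Big)^{1+\epsilon},\qquad \omega=\psi\|A_Su\|^2 .$$

Then $J^\top J=A_S^\top A_S+\omega uu^\top$. The Sherman-Morrison formula gives

$$x+h=(\mu+\omega)(A_S^\top A_S+\mu I+\omega uu^\top)^{-1}x=\lambda Rx,\qquad \lambda=\frac{\mu+\omega}{\mu+\omega c}\ge1 .$$

Let $y_k$ be the sequence in Lemma 4 with $y_0=x_0$. By induction, $x_k$ is a positive multiple of $y_k$ and $\|x_k\|\ge\|y_k\|$. With $q_k=\|y_{k+1}\|/\|y_k\|=\|R_ku_k\|$, we have

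$$\|x_{k+1}\|\,\|y_{k+1}\|=\lambda_kq_k^2\,\|x_k\|\,\|y_k\|. \tag{5}$$

Lemma 4 gives $\|y_k\|=e^{-\gamma k+o(k)}$ almost surely. Therefore

$$c_k\ge q_k^2=e^{-o(k)},\qquad \psi_k\ge e^{-2(1+\epsilon)\gamma k-o(k)} .$$

Every eigenvalue of $R$ other than 1 is at most $\mu/\sigma^2$, so $0\preceq R-R^2\preceq\mu\sigma^{-2}I$. Moreover, $1-c\le u^\top(I-P_S)u\le\|A_Su\|^2/\sigma^2$. These two facts give

$$0\le\frac{c_k}{q_k^2}-1\le\frac{\mu_k}{\sigma^2q_k^2},\qquad 0\le\frac1{\lambda_kc_k}-1=\frac{\mu_k(1-c_k)}{c_k(\mu_k+\omega_k)}\le\frac{\mu_k}{\sigma^2c_k\psi_k}.$$

Since $\mu_k=\mu_0e^{-2\gamma_ck}$ and $(1+\epsilon)\gamma<\gamma_c$, both upper bounds are summable. Thus $\prod_k\lambda_kq_k^2$ converges to a positive number. By (5), so does $\|x_k\|\,\|y_k\|$, and the theorem follows. □

**Remark 2.** The objective in Theorem 2 is a strongly convex quadratic. SGD with step size $\|A\|^{-2}$ converges linearly in mean square from every start. Algorithm 1 with the full batch also converges from every start, because $\rho\ge1$ and the bounded Jacobian force a decrease of at least a fixed multiple of $\|\nabla f\|^2$. With fixed $\mu$, Lemma 1(a) and $\|\mathbb ER_S(\mu)^2\|<1$ show that SLM contracts in mean square near the solution. The loss of local stability thus needs both sampling and adaptation.

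### C. Failure Probability Above the Threshold

Suppose that no $A_S$ has rank $d$. Choose a unit vector $w$ with $P_Sw\ne0$ for every batch, and use (3) with the linear phase $\phi(x)=\langle w,x\rangle$. These residuals are real analytic.

**Lemma 5.** *For these residuals there is a constant $C_0$ such that every step satisfies*

$$\|A_S(x+h)\|\le C_0\sqrt\mu\,\|A_Sx\|,\qquad\|h\|\le C_0\|A_Sx\|,\qquad|\langle w,h\rangle|\le C_0\sqrt\mu .$$

*If $|\langle w,x_k\rangle|>3C_0\sqrt{\mu_k}$ for some $k$, the iterates do not converge to the solution, whatever batches follow.*

*Proof.* Put

$$h^0=-(I-P_S)x+\frac{\langle w,(I-P_S)x\rangle}{\|P_Sw\|^2}P_Sw .$$

Then $A_S(x+h^0)=0$, $\langle w,h^0\rangle=0$ and $\|h^0\|\le C_0\|A_Sx\|$. Hence the minimum of (4) is at most $C_0^2\mu\|A_Sx\|^2$. This gives the three bounds, with $h=0$ when $A_Sx=0$. The last claim follows from $\sum_{j\ge k}\sqrt{\mu_j}<3\sqrt{\mu_k}$. □

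**Theorem 3.** *Let Assumptions 1 and 2 hold, let $\gamma>\gamma_c$, and suppose that no $A_S$ has rank $d$. Then $s^\star<\infty$. For the residuals of Lemma 5 and every $\mu_0>0$,*

$$\mathbb P(x_k\not\to0)=\|x_0\|^{s^\star+o(1)}\qquad\text{as }x_0\to0,\ x_0\ne0 .$$

*Proof.* See Appendix C. □

Under these hypotheses the exponent in Theorem 1 is optimal, and no neighborhood of the solution gives convergence with probability one.

### D. Sampling Individual Residuals

The next family has scalar polynomial residuals. Let $u_1,u_2,u_3\in\mathbb R^3$ be unit vectors with pairwise inner products $\theta\in(0,1)$. Let $a_i$ be the unit vector orthogonal to $u_j$ for $j\ne i$, with $\langle a_i,u_i\rangle>0$. Put $v=(u_2+u_3)/\|u_2+u_3\|$ and

$$F_i(x)=\langle a_i,x\rangle\quad(i=1,2,3),\qquad F_4(x)=\langle a_1,x\rangle\big(1+\langle Ma_1+v,x\rangle\big). \tag{6}$$

Each batch is a uniformly chosen two-element subset of $\{1,2,3,4\}$.

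**Theorem 4.** *For problem (6),*

$$\gamma=\frac8{15}\log\frac1\theta+\frac1{180}\log\frac{1+\theta}{2\theta^2},$$

*which takes every positive value as $\theta$ varies. Suppose that $\gamma<\gamma_c$ and $M$ is sufficiently large. Then there is a ball $U$ centered at the solution such that, for every $\mu_0>0$ and almost every $x_0\in U$, the iterates leave $U$ almost surely. From any start, almost surely, they converge to the solution only if some iterate equals it exactly.*

*Proof.* See Appendix D. □

## V. Application to the Batch Size

### A. Gaussian Linearizations

Let $A$ have $n$ independent standard Gaussian rows in $\mathbb R^d$, one row per group. Let each batch be a uniformly chosen subset of $b$ groups, where $1\le b<d$. Write $\Psi$ for the digamma function.

**Corollary 1.** *For fixed $d$ and $b$, as $n\to\infty$,*

$$\gamma\to\gamma_{d,b}:=\tfrac12\Big[\Psi\Big(\frac d2\Big)-\Psi\Big(\frac{d-b}2\Big)\Big]\qquad\text{in probability}.$$

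*With probability tending to one over $A$, the following hold.*

*(a) If $b>2(d-1)/3$, Theorem 1 applies to every zero-residual problem whose sampled Hessians at the solution are $A_S^\top A_S$.*

*(b) If $b\le2(d-1)/3$, there is such a problem, with two residuals per group, on which Algorithm 1 diverges almost surely from every $x_0\ne0$.*

*Proof.* See Appendix E. □

For $d=30$ and $d=500$, two of the dimensions used in [1], the smallest safe batches in this model have 20 and 333 groups. The condition number of $A$ tends to one, so the divergence in (b) is not caused by an ill-conditioned objective.

### B. Data Fractions Close to One

**Corollary 2.** *For every $n\ge2$ there is a real analytic problem in $n$ variables, with $n$ pairs of residuals and a strongly convex quadratic objective of minimum zero, with the following property. If each batch omits one uniformly chosen pair, Algorithm 1 diverges almost surely for every $x_0\ne0$ and $\mu_0>0$.*

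*Proof.* Take unit vectors $u_1,\dots,u_n\in\mathbb R^n$ with pairwise inner products $4/5$, and let the rows of $A$ be their dual basis. Omitting row $i$ gives $P_S=u_iu_i^\top$. A nonzero invariant subspace contains some $u_i$, and hence all of them, so Assumption 2 holds.

The norm of $\Pi_k$ is multiplied by $4/5$ exactly when the omitted index changes. Thus $\gamma=(1-1/n)\log(5/4)$. Since $25/16<\sqrt3$, we have $2\gamma<\gamma_c$, and Theorem 2 applies with $\epsilon=1$. □

## VI. Conclusion

At a regular zero-residual solution, the worst-case local behavior of adaptive SLM is decided by comparing the squared block Kaczmarz rate $e^{-2\gamma}$ with the factor $1/3$ in the update rule. A faster rate guarantees local convergence with probability tending to one. A slower rate permits exponential divergence, although every sampled objective is a convex quadratic and every gain ratio is at least one. No data fraction below one excludes this behavior for all problems.

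We have not settled the case $\gamma=\gamma_c$. We also do not claim that this mechanism caused the failures observed in [1]. If some batch has full column rank, as one expects in their astronomy application, then $\gamma=\infty$ and Theorem 1 applies.

## Appendix

### A. Proof of Lemma 2

Let $\hat\mu_k$ be the regularization of the accepted step at time $k$. The update rule always gives $\hat\mu_k\ge\mu_k\ge3^{-k}\mu_0$. We claim that, for sufficiently small $\delta'$, the condition $z_0,\dots,z_k\le\delta'$ implies

$$\hat\mu_k\le3^{-k/4}\mu_0,\qquad\mu_{k+1}\le3^{-(k+1)/4}\mu_0. \tag{7}$$

We use induction, so we may assume $\mu_k\le3^{-k/4}\mu_0$. By Lemma 1(a), every trial step has norm at most $C\delta'$. All trial points therefore lie in the unit ball. Put

$$\bar\mu=10\beta\|F_{S_k}(x_k)\|\le C\delta'3^{-k/2}.$$

If $\mu_k\ge\bar\mu$, Lemma 1(b) gives $\hat\mu_k=\mu_k$ and $\mu_{k+1}=\mu_k/3$. Thus (7) holds.

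Otherwise, let $j\ge0$ be the number of rejections. Then $\hat\mu_k=2^{j(j+1)/2}\mu_k$, and Lemma 1(b) gives $2^{j(j-1)/2}\mu_k<\bar\mu$. Every integer $j$ satisfies $j\le j(j-1)/4+3/2$. Hence

$$\hat\mu_k<2^j\bar\mu\le3\bar\mu^{3/2}\mu_k^{-1/2}\le C(\delta')^{3/2}3^{-k/4}.$$

An accepted step has $\mu_{k+1}\le2\hat\mu_k$, so (7) again holds for small $\delta'$.

Lemma 1(a), (1) and (7) now give

$$\|x_{k+1}\|\le(1+C\delta')\|x_k\|\le2\|x_k\|,\qquad\|x_{k+1}-P_{S_k}x_k\|\le C(\delta'+3^{-k/4})\|x_k\| .$$

The first inequality gives $z_{k+1}\le4z_k$. If $\delta\le4^{-T}\delta'$, both inequalities can be applied for $T$ consecutive steps. This proves (a). Summing the $T$ errors proves (b) when $\delta'$ is small and $k_0$ is large. □

### B. Proof of Lemma 4

*Upper bound.* Fix $T$ and $\eta>0$. By (1), every sufficiently late block of $T$ factors $R_{S_k}(\mu_k)$ is within $\eta$ of the corresponding product of projectors. The strong law of large numbers gives

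$$\limsup_k\frac1k\log\|y_k\|\le\frac1T\,\mathbb E\log(\|\Pi_T\|+\eta).$$

Letting $\eta\downarrow0$ and then $T\to\infty$ gives the bound $-\gamma$.

*A stationary measure.* Let $v_0$ be uniform on the unit sphere and independent of the batches. Since $\gamma<\infty$, the vectors $v_k=\Pi_kv_0/\|\Pi_kv_0\|$ are almost surely defined. Let $\pi_k$ be the average of the laws of $v_0,\dots,v_{k-1}$, and put $H(v)=\mathbb E\log\|P_Sv\|$. Every fixed matrix $B$ satisfies $\mathbb E\log\|Bv_0\|\ge\log\|B\|-C$. Therefore

$$\int H\,d\pi_k=\frac1k\mathbb E\log\|\Pi_kv_0\|\longrightarrow-\gamma. \tag{8}$$

Let $\pi$ be a weak limit point of $\pi_k$. The function $H$ is nonpositive and upper semicontinuous, so $\int H\,d\pi\ge-\gamma$. In particular, $\pi$ gives no mass to any set $\{P_Sv=0\}$. The maps $v\mapsto P_Sv/\|P_Sv\|$ are thus continuous $\pi$-almost everywhere. One step of the chain changes $\pi_k$ by at most $2/k$ in total variation, so $\pi$ is stationary.

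*An adjoint sequence.* Take the two-sided stationary chain with marginal $\pi$ and reverse time. After enlarging the probability space, this gives a stationary sequence $(w_k,S_k)_{k\ge0}$ in which $w_{k+1}$ has law $\pi$, is independent of $S_k$, and

$$w_k=P_{S_k}w_{k+1}/\|P_{S_k}w_{k+1}\| .$$

Define $\ell_k=w_k/\prod_{j<k}\|P_{S_j}w_{j+1}\|$. Then $P_{S_k}\ell_{k+1}=\ell_k$. Hence $\Pi_k^\top\ell_k=\ell_0$ and $\|\ell_k\|\ge1/\|\Pi_k\|\ge1$.

By Birkhoff's theorem, $k^{-1}\log\|\ell_k\|$ converges almost surely to a variable with mean $-\int H\,d\pi\le\gamma$. The preceding inequality shows that this variable is at least $\gamma$. Therefore $\|\ell_k\|=e^{\gamma k+o(k)}$ almost surely, and

$$Z=\sigma^{-2}\sum_{k\ge0}3^{-k}\|\ell_{k+1}\|<\infty .$$

*Lower bound.* By (1),

$$|\langle\ell_{k+1},y_{k+1}\rangle-\langle\ell_k,y_k\rangle|\le\mu_0\sigma^{-2}3^{-k}\|\ell_{k+1}\|\,\|y_k\|. \tag{9}$$

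Since $\|y_k\|$ is nonincreasing, $L(y_0)=\lim_k\langle\ell_k,y_k\rangle$ exists and is linear in $y_0$. If $L(y_0)\ne0$, the Cauchy-Schwarz inequality gives $\|y_k\|\ge e^{-\gamma k-o(k)}$, as required.

The functional $L$ is almost surely nonzero. To see this, choose $N$ so that the terms of $\mu_0Z$ with $k\ge N$ sum to less than 1. The factors $R_S(\mu)$ are invertible, so some $y_0$ gives $y_N=\ell_N/\|\ell_N\|$. For this $y_0$, (9) yields $L(y_0)>\|\ell_N\|-1\ge0$. Thus $\ker L$ has Lebesgue measure zero, and Fubini's theorem proves the first claim.

*The irreducible case.* By stationarity, the span of the support of $\pi$ is invariant under every $P_S$. Under Assumption 2 it equals $\mathbb R^d$, so $\int vv^\top d\pi$ is positive definite. Hence there is $c_1>0$ such that

$$\mathbb P\big(|\langle\ell_0,y\rangle|\ge c_1\|y\|\big)\ge2c_1\qquad\text{for every }y .$$

By (9), $|L(y_0)-\langle\ell_0,y_0\rangle|\le\mu_0Z\|y_0\|$. For all sufficiently small $\mu_0$, the desired limit therefore has probability at least $c_1$, uniformly in $y_0\ne0$.

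For arbitrary $\mu_0$, apply this bound from time $N$ onward, noting that $y_N\ne0$ and $\mu_N\to0$. Given the first $N$ batches, the desired limit has conditional probability at least $c_1$ for all large $N$. Lévy's zero-one law shows that it holds almost surely. □

### C. Proof of Theorem 3

Let $p$ be the smallest batch probability. Repeating one batch gives $\Lambda(s)\ge\log p$, so $s^\star<\infty$. The function $\Lambda(s)+s\gamma_c$ is finite and convex. It is negative below $s^\star$ and nonnegative above it, and hence strictly positive above it.

Theorem 1 gives the upper bound on the failure probability. It remains to fix $s>s^\star$ and prove a lower bound proportional to $\|x_0\|^s$.

*Growth of a moment.* For $x\ne0$, the images of $x$ under nonempty products of projectors span an invariant subspace. This subspace is nonzero, because the common kernel of the $P_S$ is invariant and proper, and so equals $\{0\}$. By Assumption 2 the span is $\mathbb R^d$.

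By compactness, there are $T_0$ and $c_0>0$ such that, for all unit vectors $x,y$, some product $W$ of $T_0$ projectors satisfies

$$|\langle y,Wx\rangle|\ge c_0. \tag{10}$$

Shorter products are padded by repeating a factor. Now condition on the last $T-T_0$ factors of $\Pi_T$, and let $y$ be a leading right singular vector of their product. For every unit $x$, (10) gives

$$\mathbb E\|\Pi_Tx\|^s\ge p^{T_0}c_0^s\,\mathbb E\|\Pi_{T-T_0}\|^s\ge p^{T_0}c_0^se^{(T-T_0)\Lambda(s)}.$$

We can therefore fix $T>T_0$ and $0<\eta\le c_0/4$ such that

$$3^{sT/2}\,\mathbb E(\|\Pi_Tx\|-\eta)_+^s\ge2\qquad\text{for every unit }x. \tag{11}$$

*Reaching the scale $\sqrt{\mu_k}$.* Let $\delta_1$ and $k_0$ be as in Lemma 2 for these $T$ and $\eta$. Put $\delta=4^{-T}\delta_1$ and $\zeta_m=z_{k_0+mT}$, and let $N$ be the first $m$ with $\zeta_m>\delta$.

For small $x_0$, Lemma 1(a) and the invertibility of $R_S(\mu)$ give $z_0,\dots,z_{k_0}\le\delta$ and $\zeta_0\ge\|x_0\|/C$. By Lemma 2(a), $z_k\le\delta_1$ up to time $k_0+NT$. Lemma 2(b) and (11) then imply

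$$\mathbb E\zeta_{(m+1)\wedge N}^s-\mathbb E\zeta_{m\wedge N}^s\ge\mathbb E[\zeta_m^s\mathbf 1_{N>m}].$$

The expectations $\mathbb E\zeta_{m\wedge N}^s$ are thus nondecreasing. They are bounded by $\delta_1^s$, so the right side tends to zero. Letting $m\to\infty$ in

$$\mathbb E\zeta_0^s\le\delta_1^s\,\mathbb P(N\le m)+\mathbb E[\zeta_m^s\mathbf 1_{N>m}]$$

gives $\mathbb P(N<\infty)\ge\|x_0\|^s/C$.

*Applying Lemma 5.* Suppose $N<\infty$ and put $k=k_0+NT$. Choose $W$ in (10) for $x=x_k/\|x_k\|$ and $y=w$. For an integer $r\ge1$, consider the event that the next $T_0$ batches give $W$ and that the last of them, $S$, is then repeated $r$ times. Its conditional probability is at least $p^{T_0+r}$. On this event, Lemmas 2 and 5 give

$$|\langle w,x_{k+T_0}\rangle|\ge\tfrac34c_0\|x_k\|,\qquad\|A_Sx_{k+T_0}\|\le C\sqrt{\mu_k}\,\|x_k\|,$$

with $C$ independent of $k_0$.

Take $k_0$ large. By Lemma 5, each repetition then at least halves $\|A_Sx\|$, and the total displacement during the repetitions is at most $c_0\|x_k\|/4$, for every $r$. Consequently

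$$|\langle w,x_{k+T_0+r}\rangle|\ge\tfrac12c_0\delta\,3^{-k/2}.$$

For a large constant $r$, this exceeds $3C_0\sqrt{\mu_{k+T_0+r}}$, and Lemma 5 rules out convergence. The failure probability is at least $p^{T_0+r}\|x_0\|^s/C$. □

### D. Proof of Theorem 4

*The exponent.* Write $u_1=\alpha a_1+\alpha'v$, where $\alpha,\alpha'>0$ and $(\alpha')^2=2\theta^2/(1+\theta)$. The batch $D=\{1,4\}$ has kernel $\operatorname{span}(u_2,u_3)$. Every other batch has one of the lines $\mathbb Ru_j$ as its kernel.

Divide the batch sequence into *rounds*. A round is a possibly empty run of $D$ followed by one other batch. Rounds are independent and have mean length $6/5$. A round contains $D$ with probability $1/6$. Independently, its final line has index $1,2,3$ with probabilities $1/5,2/5,2/5$.

Suppose the previous round ended on line $i$ and the current one ends on line $j$. The projectors of the current round map $u_i$ to $Gu_j$, where

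$$G=\begin{cases}\theta&\text{if }i\ne j,\\(\alpha')^2&\text{if }i=j=1\text{ and the round contains }D,\\1&\text{otherwise}.\end{cases}$$

The first two cases have probabilities $16/25$ and $1/150$. The strong law for this one-dependent sequence gives $\mathbb E\log G=-\frac65\gamma$, which is the stated formula. That expression is continuous in $\theta$, with limits $\infty$ at $0$ and $0$ at $1$.

Now assume $\gamma<\gamma_c$ and fix $M>0$ with

$$\log(1+M\alpha/\alpha')>36\gamma. \tag{12}$$

Let $U$ have a small radius $\eta$. The constants below depend on $\theta$ and $M$ but not on $\eta$.

*Every step from $U$ divides $\mu$ by 3.* Put $t=\langle a_1,x\rangle$. For $x\in U$ and every batch, there is $h^0$ with $F_S+Jh^0=0$ and $\|h^0\|\le C\|F_S\|$. For $S\ne D$ this follows from full row rank. For $D$, take $h^0=t(Mv-a_1)$. The LM step minimizes $\|F_S+Jh\|^2+\mu\|h\|^2$, so

$$\|h\|\le C\|F_S\|,\qquad\|F_S+Jh\|\le C\sqrt\mu\,\|F_S\|. \tag{13}$$

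If $\mu\ge10\beta\|F_S\|$, Lemma 1(b) applies. Otherwise (13) gives $\|F_S(x+h)\|\le C\|F_S\|^{3/2}$, and (2) gives $\rho\ge1-C\|F_S\|\ge0.94$. In both cases the first trial is accepted and $\mu$ is divided by 3.

*One step.* For $S\ne D$, full row rank gives

$$x+h=P_Sx+O\big((\mu+\|x\|)\|x\|\big). \tag{14}$$

For $S=D$, the step has the form $h=h_1a_1+h_2v$. Put $\kappa=1+\langle Ma_1+v,x\rangle$. The two linearized residuals are

$$e=t+h_1,\qquad r=\kappa e+t(Mh_1+h_2).$$

By (13), $\|h\|\le C|t|$ and $|e|\le C\sqrt\mu\,|t|$. Optimality in the directions $a_1-Mv$ and $v$ gives

$$e+\kappa r+\mu(h_1-Mh_2)=0,\qquad tr+\mu h_2=0 .$$

The first equation implies $(1+\kappa^2)r=t(Mh_1+h_2)+O(\mu|t|)$. Substituting in the second gives

$$h_2=-M\chi h_1+O(t^2),\qquad\chi=\frac{t^2}{t^2+(1+\kappa^2)\mu}.$$

Therefore

$$x+h=x-ta_1+M\chi tv+O\big((\sqrt\mu+|t|)|t|\big). \tag{15}$$

*One round.* Consider the event that the iterates are all nonzero and eventually remain in $U$. We show that it has probability zero.

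On this event, $\mu_k$ is eventually a constant multiple of $3^{-k}$, so eventually $\sqrt{\mu_k}\le\eta$. Each use of $D$ then multiplies $|t|$ by at most $C\eta$. All uses of $D$ after the first in a round thus move the iterate by a total of $O(\eta\|x\|)$, where $x$ is the starting point of the round. By (14) and (15), a round with final line $j$ ends at

$$\langle u_j,\tilde x\rangle u_j+O(\eta\|x\|). \tag{16}$$

Here $\tilde x=x-ta_1+M\chi tv$ if the round contains $D$, and $\tilde x=x$ otherwise.

Call $x$ *aligned* with $u_i$ if $x/\|x\|$ is within $\sqrt\eta$ of $\pm u_i$. Call a round starting at such a point *special* if $i=1$ and the round contains $D$. For an aligned start,

$$|\langle u_j,\tilde x\rangle|=\big(GK+O(\sqrt\eta)\big)\|x\|, \tag{17}$$

where $K=1+\chi M\alpha/\alpha'$ in special rounds and $K=1$ otherwise. Since $GK$ is bounded below, (16) shows that the endpoint is aligned with $u_j$ when $\eta$ is small.

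Alignment does occur. There is $c_1>0$ such that every $x$ has an index $j$ with $|\langle u_j,x\rangle|\ge c_1\|x\|$. With conditional probability at least $1/6$, the next round is a single batch with that line. This happens infinitely often almost surely. By (16), all late rounds therefore start aligned with the final line of the preceding round.

*Growth.* Since $K\ge1$, equations (16) and (17) and the strong law give, along the starting times of rounds,

$$\liminf\frac1k\log\|x_k\|\ge-\gamma-O(\sqrt\eta)>-\gamma_c .$$

Hence $t^2/\mu\to\infty$ and $\chi\to1$ along special rounds. These rounds have frequency $1/30$. The average growth of $\log\|x\|$ per round is consequently at least

$$-\tfrac65\gamma+\tfrac1{30}\log(1+M\alpha/\alpha')-O(\sqrt\eta).$$

By (12), this is positive for small $\eta$. That contradicts remaining in $U$, so the event has probability zero. This proves the last assertion of the theorem.

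Finally, let $x_0\in U$. Until the first exit from $U$, we have $\mu_k=3^{-k}\mu_0$. With these values of $\mu_k$, each finite batch sequence defines a real analytic map $x_0\mapsto x_k$ on $\mathbb R^3$. Its derivative at zero is a product of invertible matrices $R_S(\mu)$, so its zero set has measure zero. For almost every $x_0\in U$, no iterate equals zero before the first exit, and the exit therefore occurs almost surely. □

### E. Proof of Corollary 1

*The limit.* For $L>0$ and a unit vector $v$, put

$$H_L(v)=\mathbb E_S\max\{\log\|P_Sv\|,-L\},$$

where only the batch is averaged. For fixed $S$ and $v$, the variable $\|P_Sv\|^2$ has the law of $B\sim\operatorname{Beta}(\frac{d-b}2,\frac b2)$.

The quantity $H_L(v)$ is a bounded U-statistic of the rows, so its variance is $O(1/n)$. It is also $e^L$-Lipschitz in $v$. It therefore converges in probability, uniformly on the sphere, to $\mathbb E\max\{\frac12\log B,-L\}$. As $L\to\infty$, this number decreases to $\frac12\mathbb E\log B=-\gamma_{d,b}$.

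Let $e^{-\xi(S,S')}$ be the least singular value of $P_S$ restricted to $\ker A_{S'}$. It is the cosine of the largest principal angle between the two kernels, which is also the largest principal angle between the two row spaces. Bounding it by the product of the cosines for the row spaces gives

$$e^{-\xi(S,S')}\ge\frac{|\det(A_SA_{S'}^\top)|}{\sqrt{\det(A_SA_S^\top)\det(A_{S'}A_{S'}^\top)}} .$$

Each determinant is a nonzero polynomial in Gaussian variables, so the logarithm of its absolute value is integrable. The law of $\xi(S,S')$ depends only on $|S\cap S'|$. Hence $\mathbb E_A\mathbb E_{S,S'}(\xi-L)_+\to0$ as $L\to\infty$, uniformly in $n$. In particular, $\gamma<\infty$ almost surely.

In (8), the vector $v_j$ lies in $\ker A_{S_{j-1}}$ for $j\ge1$ and is independent of $S_j$. Thus

$$\inf_vH_L(v)-\mathbb E_{S,S'}(\xi-L)_+\le-\gamma\le\sup_vH_L(v).$$

Apply Markov's inequality, let $n\to\infty$, and then let $L\to\infty$. This proves that $\gamma\to\gamma_{d,b}$ in probability.

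*The threshold.* The triplication formula for $\Psi$ gives

$$2(\gamma_{d,b}-\gamma_c)=\frac13\Big[\Psi\Big(\frac d6\Big)+\Psi\Big(\frac{d+2}6\Big)+\Psi\Big(\frac{d+4}6\Big)\Big]-\Psi\Big(\frac{d-b}2\Big).$$

If $3b\le2d-2$, then $(d-b)/2\ge(d+2)/6$. The right side is negative because $\Psi$ is increasing and strictly concave.

If $3b\ge2d-1$, then $(d-b)/2\le(d+1)/6$. The series for $\Psi$ bounds the right side from below by

$$2\sum_{u=d,\,d+6,\dots}\Big(\frac3{u+1}-\frac1u-\frac1{u+2}-\frac1{u+4}\Big)=\sum_{u=d,\,d+6,\dots}\frac2{u+1}\Big(\frac1{u+2}+\frac3{u+4}-\frac1u\Big).$$

Every term is positive because $u\ge2$.

*Irreducibility.* Let $n\ge d$, and let $V$ be invariant under all $P_S$. The orthogonal projector onto $V$ commutes with every $P_S$, so it preserves the row space of every batch. Since $b<d$, the row spaces of the batches containing row $i$ almost surely intersect in the span of that row. Each row therefore lies in $V$ or in $V^\perp$. Almost surely the rows span $\mathbb R^d$ and no two are orthogonal, so Assumption 2 holds.

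Parts (a) and (b) now follow from Theorems 1 and 2. □
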